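# Counting the Hidden States Needed to Learn the Switching Rate Online

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard methods for learning the switching rate of `Fixed-Share` are hidden Markov models (HMMs), whose cost is governed by their number of states. When the horizon $T$ is known, $O(\sqrt T)$ states per round give the optimal regret $\frac12\ln T+O(1)$. When it is not, the known HMMs either use order $t$ states in round $t$ or miss the constant $\frac12$.

We determine how fast the number of states has to grow. For every nondecreasing $w$, the best regret of an HMM with $w(t)$ states in round $t$ is $\frac12\ln T+\Theta\big(\sum_{t\le T}w(t)^{-2}\big)$, up to an additive constant. Optimal regret is therefore attainable if and only if $\sum_t w(t)^{-2}<\infty$. For example, $\sqrt{t\ln t}\,\ln\ln t$ states suffice and $O(\sqrt{t\ln t})$ states do not. The lower bound covers all HMMs, whether or not they discretise the rate. The upper bound also removes the factor $\log 3$ from the regret of `Refine-Online`.

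## 1 Introduction

A forecaster observes outcomes $x_1,x_2,\ldots$ one by one. Before each outcome, $n$ experts announce distributions for it. The forecaster combines these into a distribution of her own and is charged the logarithmic loss. Her strategy amounts to a joint distribution $\mathbb P$, and her *regret* against another strategy $\mathbb P'$ on $x^T=x_1,\ldots,x_T$ is $\ln\big(\mathbb P'(x^T)/\mathbb P(x^T)\big)$. We write $\ln$ and $\log$ for logarithms to base $e$ and base two.

The `Fixed-Share` strategy $\mathbb F_\alpha$ [Herbster and Warmuth, 1998] is designed for data on which the best expert changes. It is the Bayesian mixture over expert sequences in which the first expert is uniform and, after every round, is replaced with probability $\alpha$ by a uniformly chosen other expert. To *learn the switching rate* is to have small regret against all $\mathbb F_\alpha$ at once. The best possible guarantee is $\frac12\ln T+O(1)$.

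Three methods form the background to this paper. All are HMMs, evaluated by the forward algorithm [Koolen and de Rooij, 2013]. We give their numbers of states per expert.

**Counting the Switches** The Switching Method [Volf and Willems, 1998] stores the number of switches so far in its hidden state. It has optimal regret at all times, and uses order $t$ states in round $t$.

**A Fixed Grid** `Learn-`$\alpha$ [Monteleoni and Jaakkola, 2003] mixes over $O(\sqrt T)$ rates. Its regret is optimal, but the grid depends on the horizon $T$.

**A Growing Grid** `Refine-Online` [De Rooij and Van Erven, 2009] refines its grid as data arrive. It needs no horizon and uses $O(\sqrt t\log t)$ states in round $t$. Its regret bound is $\frac12\log 3\,\ln T+O(\ln\ln T)$, and its authors ask whether the factor $\log 3$ can be removed.

**How Fast Must the State Space Grow?** The growing grid exceeds the fixed one by a logarithmic factor. This factor looks like a by-product of the analysis, and to our knowledge it has not been asked whether anything of the kind is necessary. An HMM has much more freedom than a grid: its states need not stand for rates, and its transitions may change arbitrarily from round to round. Could such a model reach optimal regret with $O(\sqrt t)$ states?

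We show that it cannot. The exact condition on the number of states $w(t)$ is that $\sum_t w(t)^{-2}$ converges. When the series diverges, its partial sums give the order of the unavoidable extra regret. The matching construction uses the grids of `Refine-Online` with different transition probabilities. With the original refinement schedule, its regret is at most $\frac12\ln T+6$.

**Related Lower Bounds** Trade-offs between states and regret are known for finite-state predictors [Meron and Feder, 2004], whose state is their entire memory. These do not apply here, because the forward algorithm keeps a real weight for every hidden state. Closer to our proof is the *coin problem*, which concerns how little a narrow branching program can learn about a sum of random bits [Brody and Verbin, 2010, Steinberger, 2013, Braverman et al., 2021]. We need a statement of that kind for a machine that generates the bits, as in [Chattopadhyay et al., 2022], so that its state may also carry information about future bits. Our main tool, Lemma 3, is a finite-time relative of the decomposition-separation theorem for inhomogeneous Markov chains (see [Sonin, 2008]). The proofs do not rely on these results.

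**Outline** Section 2 defines the models and states the main results. Section 3 gives the construction and Section 4 the lower bound. The proofs for those two sections are in the appendix.

## 2 Expert HMMs on a State Budget

An *expert HMM* is a Markov chain $S_1,S_2,\ldots$ on finite sets $\mathcal S_1,\mathcal S_2,\ldots$, possibly inhomogeneous, in which each state is labelled by an expert. It defines a prior on expert sequences and predicts with the resulting Bayesian mixture. The forward algorithm takes time proportional to the number of transitions, which is at least the number of states.

### 2.1 Tracking HMMs and Binary HMMs

Following De Rooij and Van Erven [2009], a *Bernoulli HMM* $\mathbb B$ is a Markov chain of rates $\alpha_1,\alpha_2,\ldots$ that emits, in round $t$, a bit $Y_t$ with mean $\alpha_t$. Its *tracking HMM* $\mathbb S$ behaves like `Fixed-Share`, but switches after round $t$ exactly when $Y_t=1$. It has $n$ times as many states as $\mathbb B$, and $O(n)$ times the running time.

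The lower bound holds for a wider class.

**Definition 1** (Binary HMM). A *binary HMM* $\mathbb Q$ consists of finite sets $\mathcal S_0,\mathcal S_1,\ldots$, a distribution for $S_0\in\mathcal S_0$, and for each $t\ge1$ an arbitrary kernel that draws $(Y_t,S_t)\in\{0,1\}\times\mathcal S_t$ given $S_{t-1}$.

A *budget* is a nondecreasing function $w:\mathbb Z^+\to\{3,4,\ldots\}$. An HMM *meets* the budget if $\sum_{t=1}^T|\mathcal S_t|\le Tw(T)$ for all $T$. This allows it to save up states and spend them in bursts.

Let $P_\alpha$ be the law of independent bits with mean $\alpha$, and put
$$R_T(\mathbb Q)=\max_{y^T}\ \ln\frac{\max_\alpha P_\alpha(y^T)}{\mathbb Q(y^T)},\qquad \Sigma_w(T)=\sum_{t=1}^T\frac1{w(t)^2}.$$

### 2.2 Regret Bounds

The following known lemma carries guarantees for bits over to experts.

**Lemma 1** (Lifting; De Rooij and Van Erven, 2009, Lemma 1). *Let $\mathbb B$ be a Bernoulli HMM with $R_{T-1}(\mathbb B)<\infty$, and let $\mathbb S$ be its tracking HMM. Then $\mathbb F_\alpha(x^T)\le e^{R_{T-1}(\mathbb B)}\,\mathbb S(x^T)$ for all $\alpha$ and $x^T$.*

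Our main result is obtained from Theorems 2 and 3 below.

**Theorem 1** (State–Regret Trade-off). *There are absolute constants $c,C>0$ such that the following holds for every budget $w$.*

*(a) There is a Bernoulli HMM $\mathbb B$, with at most $w(t)$ states and $2w(t)$ incoming transitions in round $t$, such that for all $T$*
$$R_T(\mathbb B)\le\tfrac12\ln T+13\,\Sigma_w(T)+\ln2 .$$

*(b) Every binary HMM $\mathbb Q$ that meets the budget satisfies, for all $T$,*
$$R_T(\mathbb Q)\ge\tfrac12\ln T+c\,\Sigma_w(T)-C .$$

**Corollary 1** (Learning the Switching Rate). *Fix $n\ge2$, an outcome space with at least $n$ elements, and a budget $w$. The following are equivalent.*

1. *$\sum_t w(t)^{-2}<\infty$.*
2. *Some expert HMM, whose forward algorithm takes $O(Tw(T))$ time for the first $T$ rounds, has regret at most $\frac12\ln T+O(1)$ against $\mathbb F_\alpha$, uniformly in $T$, $\alpha$, the experts and the data.*

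*Proof.* Theorem 1(a) and Lemma 1 show that the first statement implies the second.

For the converse, let expert $\xi$ always predict outcome $\xi$ with certainty. The probability of $x^T$ is then the prior probability of the same sequence of experts. Let $Y_t$ indicate whether the labels of $S_t$ and $S_{t+1}$ differ. This defines a binary HMM $\mathbb Q$ with state $S_{t+1}$ at time $t$, which meets a budget $O(w(t+1))$. Suppose that $\mathbb P(x^T)\ge e^{-R}\,\mathbb F_\alpha(x^T)$ for all $x^T$. Summing over all $x^T$ with a given pattern of switches gives $\mathbb Q(y^{T-1})\ge e^{-R}P_\alpha(y^{T-1})$. Now apply Theorem 1(b). ∎

Some instances of the trade-off are:

| States in round $t$ | Best regret of an HMM |
|---|---|
| $A\sqrt t$ | $\big(\frac12+\Theta(A^{-2})\big)\ln T$ |
| $\sqrt{t\ln t}$ | $\frac12\ln T+\Theta(\ln\ln T)$ |
| $\sqrt{t\ln t}\,\ln\ln t$ | $\frac12\ln T+O(1)$ |

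## 3 Random Rounding of Bernoulli Sources

The construction is easiest to describe backwards in time. Draw a rate from Jeffreys' prior, and round it at random to coarser and coarser grids. If the rounding is unbiased in the log-odds, its cost can be bounded without reference to the data. Read forwards, the same chain is a refinement scheme.

**Preliminaries** Let $\mu$ be Jeffreys' prior, the $\mathrm{Beta}(\frac12,\frac12)$ distribution. The Krichevsky–Trofimov mixture satisfies
$$\int P_\alpha(y^T)\,\mu(d\alpha)\ \ge\ \frac{\max_\alpha P_\alpha(y^T)}{2\sqrt T}\tag{1}$$
for every $y^T$ [Willems et al., 1995].

We use the grids of De Rooij and Van Erven [2009]. For $k\ge1$ let $\delta_k=\pi2^{-k-1}$, and let $\mathcal G_k$ consist of the $2^k+1$ rates $\sin^2\phi$ with
$$\phi\in\{\tfrac12\delta_k,\ \delta_k,\ 2\delta_k,\ \ldots,\ (2^k-1)\delta_k,\ \tfrac\pi2-\tfrac12\delta_k\}.$$
These grids are nested. We write $\theta(\alpha)=\ln\frac{\alpha}{1-\alpha}$.

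### 3.1 Rounding

**Definition 2** ($k$-Rounding). If $\alpha$ lies between adjacent points $a_1<a_2$ of $\mathcal G_k$, let
$$\rho_k(a_2\mid\alpha)=1-\rho_k(a_1\mid\alpha)=\frac{\theta(\alpha)-\theta(a_1)}{\theta(a_2)-\theta(a_1)} .$$
If $\alpha$ lies outside the range of $\mathcal G_k$, let $\rho_k(\cdot\mid\alpha)$ put all its mass on the nearest grid point.

Unbiased rounding is a standard device, and its second-order accuracy is the basis of dual quantisation [Pagès and Wilbertz, 2012]. Averaging a function under $\rho_k(\cdot\mid\alpha)$ interpolates it linearly in $\theta$ between the grid points, and extends it by constants beyond them. For $j\le k$ this operation leaves $\rho_j(a\mid\cdot)$ unchanged, so
$$\sum_{b\in\mathcal G_k}\rho_j(a\mid b)\,\rho_k(b\mid\alpha)=\rho_j(a\mid\alpha).\tag{2}$$

**Lemma 2** (Rounding Lemma). *For all $\alpha\in(0,1)$ and $y\in\{0,1\}$,*
$$\sum_{a\in\mathcal G_k}\rho_k(a\mid\alpha)\ln P_a(y)\ \ge\ \ln P_\alpha(y)-\tfrac54\delta_k^2 .$$

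### 3.2 The Online Bernoulli HMM $\mathbb B_{\rm rr}$

Let $\mu_k(a)=\int\rho_k(a\mid\alpha)\,\mu(d\alpha)$.

**Definition 3.** Given a nondecreasing schedule $k:\mathbb Z^+\to\mathbb Z^+$, the Bernoulli HMM $\mathbb B^k_{\rm rr}$ uses the rates $\mathcal G_{k(t)}$ in round $t$. It draws $\alpha_1$ from $\mu_{k(1)}$, and its transition probabilities are
$$\mathbb B^k_{\rm rr}(\alpha_{t+1}=b\mid\alpha_t=a)=\rho_{k(t)}(a\mid b)\,\frac{\mu_{k(t+1)}(b)}{\mu_{k(t)}(a)} .$$

These probabilities sum to one by (2). Every state has at most two predecessors, and the rate changes only when the grid does.

**Theorem 2** (Online Rounding). *For every schedule $k$ and every $T$,*
$$R_T(\mathbb B^k_{\rm rr})\le\tfrac12\ln T+\ln2+\tfrac54\sum_{t=1}^T\delta_{k(t)}^2 .$$

For Theorem 1(a), take $k(t)=\lfloor\log(w(t)-1)\rfloor$. Then $|\mathcal G_{k(t)}|\le w(t)$ and $\delta_{k(t)}\le\pi/w(t)$, and it remains to note that $\frac54\pi^2<13$.

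The integrals $\mu_k(a)$ do not depend on the data. They become elementary if $\mu$ is replaced by the density $\frac14e^{-|\theta|/2}$ on the log-odds. That density is at least $\pi/4$ times Jeffreys', so the bound increases by at most $\ln(4/\pi)$.

The Bernoulli HMM $\mathbb B_{\rm ro}$ of `Refine-Online` follows the schedule $\kappa(t)=\lfloor\frac12\log t+\log\log(t+1)\rfloor+1$. Since $\sum_t1/(t\log^2(t+1))<1.72$, Theorem 2 gives
$$R_T(\mathbb B^\kappa_{\rm rr})\le\tfrac12\ln T+6$$
on exactly the same states. This answers the question about $\log3$.

The transitions did have to change. At a refinement, $\mathbb B_{\rm ro}$ divides the mass of each interior point equally between that point and the two new points next to it. With that rule the factor $\log 3$ is attained.

**Proposition 1.** $R_T(\mathbb B_{\rm ro})\ge\frac12\log3\,\ln T-\ln\ln T-O(1)$.

## 4 Imitation of Bernoulli Sources

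Fix the kernels of an HMM on a window of length about $\ell$, and allow any initial distribution on $W$ states. The lower bound comes from asking how many Bernoulli sources can be imitated in this way.

For a grid of rates the answer is simple. A typical $\alpha$ is at distance of order $1/W$ from the grid. Mixing its neighbours reproduces the mean of the sum of the bits, but inflates the variance by a fraction of order $\ell/W^2$. A general HMM might avoid this. By counting, it can produce sums that vary *less* than a binomial, and a mixture of these can have the right variance. We have to show that there are too few states for this to help.

**Preliminaries** In this section $\alpha\in[\frac14,\frac34]$ and $v=\alpha(1-\alpha)$. Two laws are *within $\eta$* if their total variation distance $\mathrm{TV}$ is at most $\eta$. A quantity is *negligible* if it is bounded by a function of $N$ alone that is $O((\ln N)^{-A})$ for every $A$.

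For an interval of rounds $J=(a,b]$, let $Y_J$ be its bits and $B_J=(S_a,S_b)$ its end states, and put
$$Z_J=(v|J|)^{-1/2}\sum_{t\in J}(Y_t-\alpha).$$
For two laws on the real line, let $\Delta$ be the minimum of $E\min(1,|Z-Z'|)$ over their couplings. This is a metric, and $\Delta\le\mathrm{TV}$. Define
$$\varepsilon_J=\Delta\big(\text{law of $Z_J$ given $B_J$},\ \text{law of $Z_J$ under $P_\alpha$}\big).$$
As a function of $B_J$, this depends on $\alpha$ and the kernels, but not on the initial distribution.

### 4.1 HMMs with Very Few States

If a small HMM emits nearly independent bits, then time can be cut into intervals whose end states say almost nothing about their sums.

**Lemma 3** (Partition Lemma). *Let $K\ge4$ and $d\ge0$ be integers, and let $L=K^{3d}$. Suppose that a binary HMM has at most $m$ states at each of the times $0,\ldots,L$, and that the law of $Y^L$ is within $\zeta$ of $P_\alpha$. Then $(0,L]$ has a partition into intervals $J$ with*
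$$\sum_J\frac{|J|}{L}\,E\varepsilon_J\ \le\ 2^m\big(\tfrac78\big)^d+O\Big(d\,\zeta+d\sqrt{m\ln K/K}\Big).$$

Given the end states, the intervals are independent. So even after conditioning on the initial state, the total sum keeps essentially all of its binomial noise. The next lemma expresses this through one value of the characteristic function.

**Lemma 4** (Noise Lemma). *Suppose that a binary HMM has at most $(\ln N)^{4/5}$ states at each of the times $1,\ldots,N$, and that the law of $Y^N$ is within $\eta\le\frac12$ of $P_\alpha$. Let*
$$\chi=E\Big[\exp\Big(\frac{\mathrm i}{\sqrt N}\sum_{t=1}^N(Y_t-\alpha)\Big)\ \Big|\ S_0\Big].$$
*Then, for a negligible $\nu$,*
$$E\operatorname{Re}\chi\ge e^{-v/2}-2\eta-\nu,\qquad E|\chi|\le e^{-v/2}+\eta+\nu .$$

The precision matters. Near the threshold of Corollary 1 we have $\eta\approx1/\ln N$, so an error of order $\sqrt\eta$, or even $1/\ln N$, would be too large.

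### 4.2 From Windows to Regret

The HMMs of interest have far more states than Lemma 4 allows. However, a typical $\alpha$ can make use of only about $W/\sqrt\ell$ of them at a time, and near the threshold this is roughly $\sqrt{\ln\ell}$.

**Lemma 5** (Window Lemma). *There are absolute constants $c_0>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$ and $\sqrt\ell\le W\le\sqrt\ell\,(\ln\ell)^{2/3}$. Fix the kernels of a binary HMM for $2\ell$ rounds, with $|\mathcal S_0|\le W$ and $\sum_{t=1}^\ell|\mathcal S_t|\le\ell W$. Say that $\alpha$ is imitated if some initial distribution brings the law of $Y^{2\ell}$ within*
$$\eta=c_0\,\ell/W^2$$
*of $P_\alpha$. Then the imitated $\alpha\in[\frac14,\frac34]$ form a set of Lebesgue measure at most $\frac14$.*

We apply this to disjoint windows, each read backwards in time. Their errors $\eta$ add up, on top of the usual $\frac12\ln T$.

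**Theorem 3** (Lower Bound). *There are absolute constants $c_1,C_1>0$ with the following property. For any binary HMM $\mathbb Q$, let $\bar w_k$ be the average of $|\mathcal S_t|$ over $2^{k-1}<t\le2^k$. Then for all $T$*
$$R_T(\mathbb Q)\ge\tfrac12\ln T+c_1\sum_{k\ge1:\ 2^k\le T/2}\frac{2^k}{\bar w_k^2}-C_1 .$$

If $\mathbb Q$ meets the budget $w$, then $\bar w_k\le2w(2^k)$, and so $2^k/\bar w_k^2\ge\frac14\sum_{2^k\le t<2^{k+1}}w(t)^{-2}$. Monotonicity also gives $\Sigma_w(\lfloor T/2\rfloor)\ge\frac13\Sigma_w(T)$ for $T\ge2$. Theorem 1(b) follows.

Theorem 3 also applies to an HMM designed for one known horizon. The last term of the sum shows that optimal regret then requires $\Omega(T\sqrt T)$ states in total. Thus the dependence of `Learn-`$\alpha$ on $T$ is the best possible for an HMM.

## 5 Conclusion

With $w(t)$ hidden states available, round $t$ adds order $w(t)^{-2}$ to the regret of learning the switching rate. Random rounding on nested grids achieves this, and no other use of the states improves it by more than a constant factor. An HMM with optimal regret therefore takes order $T\sqrt T$ time when the horizon is known. Without a horizon, $O(T\sqrt{T\ln T}\,\ln\ln T)$ time is enough and $O(T\sqrt{T\ln T})$ is not.

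**Future Research** The constant $c$ that our proof yields is very small, and the sharp constant is open. The lower bound concerns HMMs and does not restrict arbitrary algorithms. Its proof uses the nonnegativity of the transition weights throughout, so it would be interesting to know the threshold for linear recursions with signed weights.

## References

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *Proc. FOCS*, 2021.

J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *Proc. FOCS*, 2010.

E. Chattopadhyay, J. Goodman, and D. Zuckerman. The space complexity of sampling. In *Proc. ITCS*, 2022.

S. de Rooij and T. van Erven. Learning the switching rate by discretising Bernoulli sources online. In *Proc. AISTATS*, 2009.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

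A. Horn. On the singular values of a product of completely continuous operators. *Proc. Natl. Acad. Sci. USA*, 36:374–375, 1950.

W. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Trans. Inf. Theory*, 59(11), 2013.

E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Trans. Inf. Theory*, 50(7), 2004.

C. Monteleoni and T. Jaakkola. Online learning of non-stationary sequences. In *Advances in NIPS*, volume 16, 2003.

G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM J. Numer. Anal.*, 50(2), 2012.

J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 30(4), 1984.

I. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. In *Markov Processes and Related Topics: A Festschrift for Thomas G. Kurtz*. IMS, 2008.

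J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *Proc. CCC*, 2013.

P. Volf and F. Willems. Switching between two universal source coding algorithms. In *Proc. Data Compression Conf.*, pages 491–500, 1998.

F. Willems, Y. Shtarkov, and T. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Trans. Inf. Theory*, 41(3), 1995.

## A Proofs

**Rounding Lemma (Lemma 2)** Write $\ln P_\alpha(y)=y\theta-A(\theta)$, where $A(\theta)=\ln(1+e^\theta)$ is convex with derivative $\alpha$.

Suppose that $\alpha$ lies between adjacent grid points $a_j=\sin^2\phi_j$ with log-odds $\theta_j$, for $j=1,2$, and let $p=\rho_k(a_2\mid\alpha)$. The linear term is preserved in expectation. By convexity, the loss is
$$(1-p)A(\theta_1)+pA(\theta_2)-A(\theta)\le p(1-p)(\theta_2-\theta_1)(a_2-a_1).$$
With $f(\phi)=\sin2\phi$ we have $d\alpha/d\phi=f$ and $d\theta/d\phi=4/f$. As $p(1-p)\le\frac14$, the loss is at most
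$$\int_{\phi_1}^{\phi_2}f\int_{\phi_1}^{\phi_2}\frac1f=\iint\frac12\Big(\frac{f(\phi)}{f(\phi')}+\frac{f(\phi')}{f(\phi)}\Big)\,d\phi\,d\phi'\le\tfrac54\delta_k^2 .$$
The last step uses that $f$ varies by a factor of at most two between adjacent grid points. Indeed, by symmetry we may take $\phi_2\le\pi/4$, and then $\phi_2\le2\phi_1$.

If $\alpha$ is below the least grid point $a=\sin^2(\delta_k/2)$, then $P_a(y)\ge(1-a)P_\alpha(y)$, and $-\ln(1-a)\le\tan^2(\delta_k/2)\le\delta_k^2$. The other end is symmetric. ∎

**Online Rounding (Theorem 2)** The probability of a sequence of rates telescopes to
$$\mu_{k(T)}(\alpha_T)\prod_{t<T}\rho_{k(t)}(\alpha_t\mid\alpha_{t+1}).$$
We may therefore generate the rates by drawing $\alpha\sim\mu$, rounding it to $\alpha_T$, rounding that to $\alpha_{T-1}$, and so on. By (2), the law of $\alpha_t$ given $\alpha$ is $\rho_{k(t)}(\cdot\mid\alpha)$. Jensen's inequality and Lemma 2 give
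$$E\Big[\prod_tP_{\alpha_t}(y_t)\,\Big|\,\alpha\Big]\ge\exp\sum_tE[\ln P_{\alpha_t}(y_t)\mid\alpha]\ge P_\alpha(y^T)\exp\Big(-\tfrac54\sum_t\delta_{k(t)}^2\Big).$$
Integrate over $\alpha$ and use (1). ∎

**Tightness of $\log 3$ (Proposition 1)** Take $y^T=0101\ldots$, and call the rounds with $\kappa(t)=j$ *phase $j$*. Its length is $\ell_j=\Theta(4^j/j^2)$, and the hidden rate $\sin^2\phi_j$ is constant on it. Put $x=2\sin^2\phi_j-1$, so that $|x|\ge|\phi_j-\pi/4|$.

The likelihood ratio against $P_{1/2}$ on a phase, complete or not, is at most 2. On a complete phase with $\ell_j\ge2$ it is at most
$$(1+|x|)(1-x^2)^{(\ell_j-1)/2}\le\exp\Big(\frac1{\ell_j-1}-\frac{(\ell_j-1)x^2}4\Big).$$
Phase $h=\kappa(T)-1$ is complete and has length $\Omega(T)$. Hence, with the expectation taken under the prior on rates,
$$\mathbb B_{\rm ro}(y^T)/P_{1/2}(y^T)=O\big(E\exp(-\Omega(T)(\phi_h-\pi/4)^2)\big).\tag{3}$$

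For $3\le j\le h$ we have $|\phi_h-\phi_j|<\delta_j$. So $|\phi_h-\pi/4|\le\delta_j$ implies $\phi_j\in\{\pi/4,\ \pi/4\pm\delta_j\}$. Let $p_j$ be the prior mass of the central point and $q_j$ that of either neighbour. The refinement rule gives $p_{j+1}=p_j/3$ and $q_{j+1}=(p_j+q_j)/3$. Therefore
$$\Pr(|\phi_h-\pi/4|\le\delta_j)=O(j3^{-j}).$$
Let $j_0=\lfloor\frac12\log T\rfloor\le h$. Splitting according to the size of $|\phi_h-\pi/4|$ bounds (3) by
$$\sum_{j\le j_0}O(j3^{-j})\exp(-\Omega(4^{j_0-j}))=O(j_03^{-j_0}).$$
Taking logarithms gives the claim. ∎

**Partition Lemma (Lemma 3)** Discard states of probability zero, and let $p_t$ be the law of $S_t$. For $I=(a,b]$ define the matrix
$$G_I(s,s')=\frac{\Pr(S_a=s,\,S_b=s')}{\sqrt{p_a(s)\,p_b(s')}},$$
with singular values $\sigma_1(I)\ge\sigma_2(I)\ge\cdots$, padded with zeros. This matrix represents a conditional expectation in orthonormal bases, so $\sigma_1(I)=1$. By the Markov property, the matrices of consecutive intervals multiply. Hence no $\sigma_k$ decreases on passing to a subinterval. The same then holds for
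$$r(I)=\#\{k:\sigma_k(I)\ge1/K\}\le m$$
and for
$$\Phi(I)=\sum_k\sigma_k(I)^2=\sum_{s}\frac{E[\Pr(S_b=s\mid S_a)^2]}{p_b(s)} .$$

Let $\mathrm{cost}(I)$ be the minimum of $\sum_J(|J|/|I|)\,E\varepsilon_J$ over partitions of $I$ into intervals. We show by induction on $j$ that every $I$ of length $K^{3j}$ satisfies
$$\mathrm{cost}(I)\le2^{m-r(I)}\big(\tfrac78\big)^j+j\tau,\qquad\text{where }\tau=O\big(\zeta+\sqrt{m\ln K/K}\big).\tag{4}$$
For $j=0$ this holds because $\varepsilon_J\le1$.

Let $j\ge1$ and $r=r(I)$. Cut $I$ into $K$ equal *sections*, and each section into $K^2$ equal *pieces*. Call a piece $M$ *stable* if $r(M)=r$. Otherwise $r(M)\ge r+1$. If at least a quarter of the pieces are unstable, apply the induction hypothesis to all pieces. This gives (4), since $\frac34+\frac14\cdot\frac12=\frac78$. From now on assume that fewer than $K^3/4$ pieces are unstable.

*Choosing blocks.* A *block* is a run of $K$ consecutive pieces. Given an offset $o\in\{0,\ldots,K-1\}$, skip the first $o$ pieces of each section and then lay down $K-1$ consecutive blocks. Over all offsets, each piece begins at most one block and ends at most one block. So for some offset, fewer than $K^2/2$ blocks have an unstable first or last piece. Fix this offset and call the other blocks *good*.

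There are at least $K(K-1)-K^2/2\ge K^2/4$ good blocks, so they cover at least a quarter of $I$. We put them in the partition, and apply the induction hypothesis to all remaining pieces. It suffices to show that the good blocks contribute at most $\tau$ to the cost.

*Stable pieces forget.* Horn's inequality [Horn, 1950] states that $\prod_{k\le r}\sigma_k(GG')\le\prod_{k\le r}\sigma_k(G)\sigma_k(G')$. Apply it to the sections $H$ of $I$, and use $1-\sigma^2\le2\ln(1/\sigma)$:
$$\sum_H(r-\Phi(H))_+\le2\sum_H\sum_{k\le r}\ln\frac1{\sigma_k(H)}\le2\sum_{k\le r}\ln\frac1{\sigma_k(I)}\le2m\ln K .$$
A stable piece $M\subset H$ has $\Phi(M)\le r+m/K^2$. Therefore
$$\Phi(M)-\Phi(H)\le\gamma_H:=m/K^2+(r-\Phi(H))_+,$$
and the average of $\gamma_H$ over the sections is $O(m\ln K/K)$.

Write $H=(u,u']$, $M=(x,x']$ and $U=S_u$. Since $\Pr(S_{x'}=s\mid U)$ is the conditional expectation of $\Pr(S_{x'}=s\mid S_x)$ given $U$,
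$$E\sum_s\frac{\big(\Pr(S_{x'}=s\mid S_x)-\Pr(S_{x'}=s\mid U)\big)^2}{p_{x'}(s)}=\Phi(M)-\Phi((u,x'])\le\gamma_H .$$
By Cauchy–Schwarz,
$$E\,\mathrm{TV}\big(\Pr(S_{x'}\mid S_x),\ \Pr(S_{x'}\mid U)\big)\le\sqrt{\gamma_H}.\tag{5}$$

*The state $U$ says little about most blocks.* Let $J^\circ$ be the block $J$ without its first and last piece, and let $\beta_J=E\,\mathrm{TV}(\Pr(Y_{J^\circ}\mid U),P_\alpha)$. Change the law of $Y_H$ to $P_\alpha$, keeping the conditional law of $U$ given $Y_H$. This moves their joint law by at most $\zeta$. Under the new law the blocks are independent, so their mutual informations with $U$ sum to at most $\ln m$. By Pinsker's inequality, the average of $\beta_J$ over the $K-1$ blocks of $H$ is at most
$$2\zeta+\sqrt{\frac{\ln m}{2(K-1)}} .\tag{6}$$

*The cost of a good block.* Let $J=(a,b]\subset H$ be good, with $J^\circ=(a',b']$. Modify the process by drawing $S_{a'}$ afresh from its law given $U$, instead of given $S_a$. Likewise, draw $S_b$ afresh given $U$, instead of given $S_{b'}$.

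The law of $(U,S_{a'},Y_{J^\circ},S_{b'})$ is unchanged. So by two applications of (5), the law of $(B_J,Y_{J^\circ})$ moves by at most $2\sqrt{\gamma_H}$. In the modified process, $B_J$ and $Y_{J^\circ}$ are independent given $U$. The original law of $(B_J,Y_{J^\circ})$ is thus within $2\sqrt{\gamma_H}+\beta_J$ of a product law with second factor $P_\alpha$. It follows that
$$E\,\mathrm{TV}\big(\Pr(Y_{J^\circ}\mid B_J),P_\alpha\big)\le4\sqrt{\gamma_H}+2\beta_J .$$

Let $Z'$ be the contribution of the two end pieces to $Z_J$. Under $P_\alpha$ its second moment is $2/K$. So $E\min(1,|Z'|)$ is at most $\sqrt{2/K}$ under $P_\alpha$, and at most $\zeta+\sqrt{2/K}$ under the HMM. The triangle inequality for $\Delta$ gives
$$E\varepsilon_J\le4\sqrt{\gamma_H}+2\beta_J+\zeta+2\sqrt{2/K}.$$
Sum this over the good blocks with weights $|J|/|I|=K^{-2}$. By (6) and the bound on the average of $\gamma_H$, the result is at most $\tau$. This proves (4). ∎

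**Noise Lemma (Lemma 4)** We may assume that $N$ is large. Under $P_\alpha$ the exponential has expectation $e^{-v/2}+O(N^{-1/2})$. Its real part lies in $[-1,1]$, which gives the first inequality.

For the second inequality, put
$$d=\lceil10(\ln N)^{4/5}\rceil,\qquad K=\lfloor\exp((\ln N)^{1/10})\rfloor,\qquad L=K^{3d}.$$
Then $L\le\sqrt N$. Both $1/K$ and $2^m(7/8)^d$ are negligible for $m\le(\ln N)^{4/5}$. Starting after round 1, lay down as many consecutive *segments* $I$ of length $L$ as fit. There are $\Omega(\sqrt N)$ segments, and at most $L$ rounds lie outside them.

*Separating the error $\eta$.* Let $\mathbb Q$ be the joint law of the states and bits. Let $\tilde{\mathbb Q}$ be obtained by reweighting $\mathbb Q$ by $\min(1,P_\alpha(y^N)/\mathbb Q(y^N))$ and normalising. The normalising constant is at least $1-\eta$, so
$$(1-\eta)\tilde{\mathbb Q}\le\mathbb Q,\qquad(1-\eta)\tilde{\mathbb Q}(y^N)\le P_\alpha(y^N).\tag{7}$$
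Let $\mathbb Q_I$ be the HMM on segment $I$ that has the original kernels and draws its initial state from the marginal of $\tilde{\mathbb Q}$.

By (7), the Kullback–Leibler divergences $D(\tilde{\mathbb Q}\|\mathbb Q)$ and $D(\tilde{\mathbb Q}(Y^N)\|P_\alpha)$ are at most $\ln2$. The chain rule and convexity give
$$\sum_ID(\tilde{\mathbb Q}|_I\,\|\,\mathbb Q_I)\le\ln2,\qquad\sum_ID(\tilde{\mathbb Q}(Y_I)\,\|\,P_\alpha)\le\ln2 .$$
By Pinsker's inequality, the distances $\zeta_I=\mathrm{TV}(\mathbb Q_I(Y_I),P_\alpha)$ have average $O(N^{-1/4})$.

Apply Lemma 3 to each $\mathbb Q_I$, and treat every round outside the segments as an interval of its own. This partitions $(0,N]$ into intervals $J$ of length at most $L$, such that
$$\sum_I\sum_{J\subset I}\frac{|J|}N\,E_{\mathbb Q_I}\varepsilon_J\quad\text{is negligible.}\tag{8}$$

*One interval.* Let $\omega^2=v|J|/N\le N^{-1/2}$ and $\chi_J=E[e^{\mathrm i\omega Z_J}\mid B_J]$. Fix $B_J$, and let $Z,Z'$ be independent draws from the conditional law of $Z_J$. Put $\Lambda=\ln N$ and $g(z)=\min(|z|,(2\Lambda-|z|)_+)^2$. Since $1-\cos z\ge z^2/2-z^4/24$,
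$$1-|\chi_J|^2=E[1-\cos\omega(Z-Z')]\ge\tfrac12\omega^2(1-\omega^2\Lambda^2)\,E\,g(Z-Z').$$
If $Z$ and $Z'$ were drawn under $P_\alpha$, Hoeffding's inequality would show that $Eg(Z-Z')$ equals 2 up to a negligible error. Also $|g(z)-g(z')|\le2\Lambda^2\min(1,|z-z'|)$, so changing to the conditional law costs at most $4\Lambda^2\varepsilon_J$. Hence, for a negligible $\nu'\ge0$,
$$|\chi_J|\le\exp\Big(-\frac{v|J|}{2N}(1-x_J)\Big),\qquad x_J=\min(1,\ \nu'+2\Lambda^2\varepsilon_J).$$

*All intervals.* Let $\bar x=\sum_J(|J|/N)\,x_J\in[0,1]$. By (7) we have $\mathbb Q|_I\ge(1-\eta)\mathbb Q_I$. Since $x_J\in[0,1]$, this gives $E_{\mathbb Q}\,x_J\le\eta+E_{\mathbb Q_I}x_J$ for $J\subset I$. Together with (8), we obtain $E_{\mathbb Q}\,\bar x\le\eta+\nu$ for a negligible $\nu$.

Under $\mathbb Q$, the intervals are independent given all their end states, and these include $S_0$. Therefore
$$E|\chi|\le E\prod_J|\chi_J|\le E\,e^{-v(1-\bar x)/2}\le e^{-v/2}+E\bar x\le e^{-v/2}+\eta+\nu .\qquad∎$$

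**Window Lemma (Lemma 5)** We choose $c_0\le1/100$ first and $\ell_0$ afterwards. Since $c_0(\ln\ell)^{-4/3}\le\eta\le c_0$, any given negligible quantity is below $\eta$ once $\ell_0$ is large enough.

*Discarding irrelevant states.* Cut $[\frac14,\frac34]$ into $\lceil\sqrt\ell\,\rceil$ equal cells. Let $\bar Y$ be the mean of the last $\ell$ bits. For $0\le t\le\ell$ and $s\in\mathcal S_t$, let $\mathrm{med}_t(s)$ be a median of $\bar Y$ when the chain is run from $S_t=s$.

Put $\Gamma=\ln\ln\ell$, and call $s$ *near* a cell if $\mathrm{med}_t(s)$ is at distance at most $\Gamma/\sqrt\ell$ from it. Each state is near $O(\Gamma)$ cells. So the number of near states, averaged over the cells and over $1\le t\le\ell$, is
$$O(\Gamma W/\sqrt\ell)=o\big((\ln\ell)^{3/4}\big).$$
By Markov's inequality we can discard cells of total length at most $\frac18$, so that each remaining cell has $N\ge\ell/2$ times with at most $(\ln\ell)^{3/4}$ near states.

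For a remaining cell $\mathcal C$, define a *reduced* binary HMM. It keeps $S_0$, and keeps the pairs $(Y_t,S_t)$ only at those $N$ times. The first time that one of these $S_t$ is not near $\mathcal C$, it enters an absorbing state instead, and emits zeros from then on. After time 0 it has at most $(\ln\ell)^{3/4}+1\le(\ln N)^{4/5}$ states. Its kernels depend only on $\mathcal C$ and the original kernels.

Let $\alpha\in\mathcal C$ be imitated, and use an initial distribution that witnesses this. From a state that is not near $\mathcal C$, we have $|\bar Y-\alpha|>\Gamma/\sqrt\ell$ with probability at least $\frac12$. By the Markov property at the first such visit and Hoeffding's inequality, the probability of absorption is at most
$$2\big(\eta+2e^{-2\Gamma^2}\big)\le3\eta .$$
The output of the reduced HMM is therefore within $4\eta$ of $P_\alpha$.

*Locating $\alpha$.* Apply Lemma 4 to the reduced HMM, with $\nu\le\eta$. This gives
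$$E(|\chi|-\operatorname{Re}\chi)\le14\eta,\qquad E|\chi|\ge e^{-1/8}-9\eta\ge0.79 .$$
Since $|\chi|\le1$, Markov's inequality gives
$$\Pr(|\chi|-\operatorname{Re}\chi>56\eta)\le0.25,\qquad\Pr(|\chi|<\tfrac12)\le0.42 .$$
The definition of a median and Chebyshev's inequality give
$$\Pr\big(|\mathrm{med}_0(S_0)-\alpha|>2/\sqrt\ell\big)\le2\big(\eta+\tfrac1{16}\big)\le0.15 .$$
These three probabilities sum to less than one. So some $s\in\mathcal S_0$ satisfies
$$\chi(s)\ne0,\qquad|\arg\chi(s)|=O(\sqrt\eta),\qquad|\mathrm{med}_0(s)-\alpha|\le2/\sqrt\ell .\tag{9}$$

Now $\chi(s)=e^{-\mathrm i\alpha\sqrt N}z(s,\mathcal C)$, where $z(s,\mathcal C)$ depends neither on $\alpha$ nor on the initial distribution. Across a cell, $\alpha\sqrt N$ varies by at most $\frac12$. For a fixed pair $(s,\mathcal C)$, the first two conditions in (9) thus confine $\alpha$ to a set of measure $O(\sqrt{\eta/\ell})$. The third condition leaves $O(1)$ cells for each $s$.

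Hence the imitated $\alpha$ in the remaining cells have measure $O(W\sqrt{\eta/\ell})=O(\sqrt{c_0})$. This is at most $\frac18$ for small enough $c_0$. ∎

**Lower Bound (Theorem 3)** Discard states of probability zero. Given $S_t$, the pair $(Y_t,S_{t-1})$ is independent of everything after time $t$. So a window $(u-2\ell,u]$, read backwards, is a binary HMM with initial state $S_u$.

*Errors add up.* Suppose that we have disjoint windows inside $(0,T/2]$, with right ends $u_j$, whose reversals satisfy the hypotheses of Lemma 5 with errors $\eta_j$.

If window $j$ does not imitate $\alpha$, then $P_\alpha$ is at distance more than $\eta_j$ from the convex hull of the laws of the window's bits given $S_{u_j}=s$. By the minimax theorem, there is a function $f_j$ of those bits, with values in $[0,1]$, such that for every $s$
$$E_{\mathbb Q}[f_j\mid S_{u_j}=s]\le E_{P_\alpha}f_j-\eta_j\le(1-\eta_j)\,E_{P_\alpha}f_j .\tag{10}$$
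In particular $E_{P_\alpha}f_j>0$.

Let $\mathcal J(\alpha)$ be the set of windows that do not imitate $\alpha$. Let $A_\alpha$ be the event that the mean of the bits in $(T/2,T]$ differs from $\alpha$ by at most $T^{-1/2}$. Chebyshev's inequality gives $P_\alpha(A_\alpha)\ge\frac12$. With all products taken over $\mathcal J(\alpha)$,
$$\tfrac12e^{-R_T}\prod_jE_{P_\alpha}f_j\ \le\ E_{\mathbb Q}\Big[\mathbf 1_{A_\alpha}\prod_jf_j\Big]\ \le\ \mathbb Q(A_\alpha)\prod_j(1-\eta_j)E_{P_\alpha}f_j .$$
The first inequality uses $\mathbb Q\ge e^{-R_T}P_\alpha$. For the second, remove the windows one at a time, earliest first, by conditioning on $S_{u_j}$ and everything after it and applying (10). Thus
$$R_T\ge-\ln\big(2\,\mathbb Q(A_\alpha)\big)+\sum_{j\in\mathcal J(\alpha)}\eta_j .$$

As in the classical argument of Rissanen [1984], few of the events $A_\alpha$ can be likely at once: the average of $\mathbb Q(A_\alpha)$ over uniform $\alpha\in[\frac14,\frac34]$ is at most $4T^{-1/2}$. By Lemma 5, each window belongs to $\mathcal J(\alpha)$ with probability at least $\frac12$. Averaging over $\alpha$ and using Jensen's inequality gives
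$$R_T\ge\tfrac12\ln T-\ln8+\tfrac12\sum_j\eta_j .\tag{11}$$

*Choosing the windows.* We may assume that $(\ln\ell_0)^{2/3}\ge8$. Consider a $k$ with $2^{k-3}\ge\ell_0$ and $2^k\le T/2$. Let $\ell'$ be the least power of two that is at least $\max(\ell_0,\bar w_k^2)$, and put
$$\ell=\min(2^{k-3},\ell'),\qquad W=\max(8\bar w_k,\sqrt\ell)=O(\bar w_k).$$
Cut $(2^{k-1},2^k]$ into $2^{k-3}/\ell$ stretches of length $4\ell$. At least half of them contain at most $8\ell\bar w_k$ states in total. In each such stretch, one of the last $\ell$ times $u$ has $|\mathcal S_u|\le8\bar w_k$. The window $(u-2\ell,u]$ lies inside the stretch, and its reversal satisfies both bounds on the states in Lemma 5.

If $W\le\sqrt\ell\,(\ln\ell)^{2/3}$, the lemma applies. The errors of these windows then sum to at least
$$\frac{2^{k-4}}{\ell}\cdot\frac{c_0\,\ell}{W^2}=\Omega\big(2^k/\bar w_k^2\big).$$
Otherwise $8\bar w_k>\sqrt\ell\,(\ln\ell)^{2/3}$. This rules out $\ell=\ell'$, so $\ell=2^{k-3}$ and $2^k/\bar w_k^2=O(k^{-4/3})$.

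The values of $k$ in the second case, together with the finitely many for which $2^{k-3}<\ell_0$, contribute only $O(1)$ to $\sum_k2^k/\bar w_k^2$. Using the windows from all other $k$ in (11) proves the theorem. ∎
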